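# Mean Field LQG Social Optimization with Control-Dependent Noise: The Price of an Unknown Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical linear agents that minimize a quadratic social cost in a single run, with all four system matrices unknown. Each agent is driven by its own scalar Brownian motion through multiplicative noise and observes its own state continuously. Of these agents, $M$ may broadcast $b$ bits each at preassigned times. We assume the usual stabilizability and observability conditions, a controllability condition, nonzero control-dependent noise and a known stabilizer. As $M\to\infty$ with $b/\log M\to0$ or $b/\log M\to\infty$, the local minimax loss per agent, relative to the centralized optimum for the known model, is

$$
(\kappa+o(1))\,\frac{\log M}{M}\max\Big\{1,\frac{\pi\log M}{2b}\Big\}.
$$

The constant $\kappa$ is computed from the two Riccati equations of the problem. For other values of $b$, the leading term is determined within a factor $5/2$. In particular, the whole population loses $(\kappa+o(1))\log N$ under full information sharing, and $(\pi\kappa/2+o(1))\log^2N$ if every agent sends one bit. If $M$ stays bounded, asymptotic social optimality is in general impossible.

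## 1 Introduction

Mean field social control replaces a planner who watches $N$ agents by a rule that each agent runs on its own state. For a known linear quadratic Gaussian (LQG) model, this costs $O(1/N)$ per agent and needs no communication. This paper determines what it costs, and how much the agents must tell each other, when the model is unknown.

### 1.1 Social optima and model-free design

Asymptotically optimal decentralized strategies were constructed by Huang, Caines and Malhamé [1], and under multiplicative noise by Wang and Zhang [2]. Xu, Wang and Shen [3] showed that the gains and the mean field state in [2] can be computed from the trajectories of one agent, given a stabilizer but none of the system matrices. Later work treats finite populations [4], the search for an initial stabilizer [5], and the recovery of unknown cost weights [6].

The guarantees in [3] use exact expectations, which are approximated by running the learning agent many times. The learned strategy is applied afterwards, so the cost of learning does not enter the social cost.

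### 1.2 Regret and communication constraints

Kizilkale and Caines [7] studied adaptive mean field games with long-run average costs. For discrete-time mean field teams with additive noise and a central operator, Gagrani et al. [8] obtained Bayesian regret $\tilde O(\sqrt T)$ over a horizon $T$. In continuous time, Basei et al. [9] proved logarithmic episodic regret under additive noise and an identifiability condition. Huang, Jia and Zhou [10] obtained the episodic exponent $3/4$ for a scalar state with control-dependent noise. Sharp logarithmic constants in adaptive control go back to Lai [11].

Our lower bound uses the integration by parts behind the van Trees inequality [12], which was applied to LQG regret in [13]. The factor $\pi/2$ for one-bit estimation of a Gaussian mean is classical; see [14]. Fisher information bounds for broadcast protocols were developed in [15]. In those estimation problems only the final estimate matters. In control, a late bit is more informative, while an early bit is useful for longer. This conflict produces the second logarithm in our result.

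### 1.3 Motivation and contribution

We take the model of [3], allow one run, and charge every action to the social cost. The results hold under assumptions (A1)–(A3) of Section 2. The first also needs (A4), which asks for control-dependent noise and a form of controllability.

1. We give a decentralized strategy that attains the loss displayed in the abstract when $b/\log M$ tends to $0$ or $\infty$. For every $b$, it attains at most $5/2$ times that loss (Theorem 3.1). It needs a known stabilizer only when the number of bits is finite.
2. We prove the corresponding lower bound for all strategies with preassigned message times, including interactive ones, and for fully centralized strategies (Theorems 4.1 and 4.2). Thus, when $\kappa>0$, order $\log N$ bits per agent are necessary and sufficient for a total loss of order $\log N$.
3. We identify pairs of models for which no strategy based on a bounded number of reporting agents is asymptotically socially optimal (Theorem 4.3). In particular, one run of one learning agent is not enough.

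The proofs reduce the unknown model to one number. Each agent can determine everything else alone, in an arbitrarily short time. The remaining number is the drift of a Brownian motion, which finer observation does not reveal, as in Merton's discussion of expected returns [16].

Section 2 formulates the problem, Section 3 constructs the strategy, and Section 4 proves the lower bounds. Section 5 gives an example and Section 6 concludes.

### 1.4 Notations

We write $\|v\|_X^2=v^{\mathrm T}Xv$, $v_{(N)}=N^{-1}\sum_iv_i$ and $v\wedge w=vw^{\mathrm T}-wv^{\mathrm T}$. The pseudoinverse of $D$ is $D^+$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Logarithms are natural and $L=\log M$. The letters $c$ and $\alpha$ denote positive constants that may change from line to line. They do not depend on $N$, $M$, $b$ or the strategy.

## 2 Problem Description and Preliminaries

Agent $i$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$ and dynamics

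$$
dx_i=(Ax_i+Bu_i)\,dt+(Cx_i+Du_i)\,dw_i,\qquad x_i(0)=\xi_i, \tag{1}
$$

where $w_1,\dots,w_N$ are independent scalar Brownian motions. Put $z_i=(x_i,u_i)$, $F=[A\ B]$ and $G=[C\ D]$. With $Q\ge0$ and $R>0$, the social cost is

$$
J_{\rm soc}(u)=\sum_{i=1}^NE\int_0^\infty\big(\|x_i-\Gamma x_{(N)}\|_Q^2+\|u_i\|_R^2\big)\,dt .
$$

A nonanticipative control is *admissible* if $E\int_0^\infty|z_i|^2dt<\infty$ for all $i$. Otherwise its cost is set to $+\infty$. We use the following assumptions.

- **(A1)** The $\xi_i$ are i.i.d. and independent of the noises, with mean $\bar x_0$ and finite second moment.
- **(A2)** $[A,B;C,D]$ is mean square stabilizable.
- **(A3)** $[A,C;\sqrt Q]$ is exactly observable and $(A,\sqrt Q(I-\Gamma))$ is observable.
- **(A4)** $D\ne0$, and the smallest subspace that contains the ranges of $B$ and $D$ and is invariant under $A$ and $C$ is $\mathbb R^n$.

The second part of (A4) holds if $(A,B)$ is controllable. A model satisfying (A2) and (A3) is called *regular*.

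Let $\Upsilon=R+D^{\mathrm T}PD$ and $Q_\Gamma=\Gamma^{\mathrm T}Q+Q\Gamma-\Gamma^{\mathrm T}Q\Gamma$. For a regular model, the equations

$$
A^{\mathrm T}P+PA+C^{\mathrm T}PC+Q=K^{\mathrm T}\Upsilon K,\qquad K=\Upsilon^{-1}(B^{\mathrm T}P+D^{\mathrm T}PC), \tag{2}
$$

$$
(A-BK)^{\mathrm T}S+S(A-BK)-Q_\Gamma=K_s^{\mathrm T}\Upsilon K_s,\qquad K_s=\Upsilon^{-1}B^{\mathrm T}S \tag{3}
$$

have unique stabilizing solutions [2, 3]. Thus $P>0$, the gain $K$ is a mean square stabilizer, and both $A-BK$ and $\bar A=A-B(K+K_s)$ are Hurwitz. Regularity is an open condition. By the implicit function theorem, $P$ and $S$ are smooth in the coefficients. The mean field state and the decentralized control for the known model are

$$
\bar x(t)=e^{\bar At}\bar x_0,\qquad u_i^o=-Kx_i-K_s\bar x .
$$

The *loss per agent* of a control $u$ is

$$
\mathcal L=\frac1N\Big(J_{\rm soc}(u)-\inf_vJ_{\rm soc}(v)\Big),
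$$

where $v$ ranges over all admissible centralized controls for the true model. Asymptotic social optimality means $\mathcal L\to0$.

**Definition 2.1.** In an *$(M,b)$-strategy*, agents $1,\dots,M$ are *reporters*. Every agent has a random seed, and the family of seeds is independent of the initial states and noises.

1. If $1\le b<\infty$, an ordered list of positive slot times is fixed in advance, with ties allowed. Each reporter owns at most $b$ slots. In each slot, the owner posts one bit, a function of its seed, its state path so far and the earlier bits. The input of an agent is a nonanticipative function of its seed, its own state path and the posted bits.
2. If $b=\infty$, the input of an agent is a nonanticipative function of the seeds and state paths of that agent and of all reporters.

These functions may use $Q,R,\Gamma,\bar x_0$ and a given gain $K_0$, but not $A,B,C,D$. For each model considered, we require a pathwise unique strong solution of each agent's closed-loop equation with the bits held fixed. If $b=\infty$, we require this for the joint equation of the agent and the reporters.

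The case $M=N$, $b=\infty$ is fully centralized learning.

Suppose $G\neq0$. Changing the signs of $G$ and of all $w_i$ leaves (1) unchanged, so we take the first nonzero entry of $G$ to be positive. Put

$$
\theta=\frac{\langle F,G\rangle}{\langle G,G\rangle},\qquad F^\circ=F-\theta G,\qquad y_i(t)=w_i(t)+\theta t .
$$

Then (1) becomes

$$
dx_i=F^\circ z_i\,dt+Gz_i\,dy_i. \tag{4}
$$

We call $\{(F^\circ+\vartheta G,G):\vartheta\in\mathbb R\}$ the *line* of the model. Assumption (A4) holds either everywhere or nowhere on a line. A *regular segment* $\Theta$ is a compact interval of positive length on a line, all of whose models are regular. Every regular model with $G\ne0$ lies in the interior of such a segment.

A prime denotes the derivative along the line. Define

$$
a_i=K'\xi_i+K_s'\bar x_0,\qquad \kappa(\theta)=E\|a_i\|_\Upsilon^2,\qquad \rho=\frac LM\max\Big\{1,\frac{\pi L}{2b}\Big\}. \tag{5}
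$$

Differentiating (2) and (3) gives two Lyapunov equations from which $K'$ and $K_s'$ are computed.

To measure the loss, introduce the residuals

$$
r_i=u_i+Kx_i+K_sx_{(N)},\qquad h_i=u_i+Kx_i+K_s\bar x
$$

and their energies

$$
\mathcal E=\frac1N\sum_iE\int_0^\infty\|r_i\|_\Upsilon^2\,dt,\qquad \mathcal H(s,\tau)=\frac1N\sum_iE\int_s^{\tau}\|h_i\|_\Upsilon^2\,dt .
$$

**Lemma 2.1.** *Assume (A1). Uniformly on a regular segment, the following hold for all large $N$, all admissible controls and all $\tau\in(0,1]$:*

$$
|\mathcal L-\mathcal E|\le c(1+\mathcal E)/N, \tag{6}
$$

$$
\sqrt{\mathcal E}\le\sqrt{\mathcal H(0,\infty)}+c\Big(\tau\mathcal H(0,\tau)+\mathcal H(\tau,\infty)+\frac{1+\mathcal H(0,\infty)}N\Big)^{1/2}, \tag{7}
$$

$$
\sqrt{\mathcal H(0,\tau)}\le\sqrt{\mathcal E}+c\sqrt{\tau(\mathcal E+1/N)}, \tag{8}
$$

$$
\frac1N\sum_iE|x_i(\tau)-\xi_i|^2\le c\big(\tau+\mathcal H(0,\tau)\big). \tag{9}
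$$

The proof is in Appendix A.

## 3 Decentralized Control Design in a Single Run

Limits are taken as $M\to\infty$, with any $N\ge M$. We use the parameters

$$
\varepsilon=M^{-3},\qquad t_1=L^{-1/2},\qquad T=L^2,\qquad g=L^{1/8}.
$$

Note that $g^2t_1\to0$.

### 3.1 Calibration without communication

Itô integrals of càdlàg adapted integrands, and hence quadratic variations, can be computed from the observed paths by a map that does not depend on their law [17].

**Lemma 3.1.** *There is an experiment on $[0,\varepsilon]$, the same for all models, by which one agent almost surely determines $(F^\circ,G)$ whenever (A4) holds. Its input is a linear feedback with gain $0$ or $D^+C$, plus a centered Gaussian signal with covariance at most $I$.*

*Proof.* We omit the agent index. On $[0,\varepsilon/2]$, let $u$ be an $m$-dimensional Brownian motion generated from the seed. Then $z$ is a diffusion. Its noise fields are $\partial/\partial u_1,\dots,\partial/\partial u_m$ and $V_1=(Gz,0)$, and its Stratonovich drift is $V_0=((F-\frac12CG)z,0)$.

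Bracketing the fields $\partial/\partial u_j$ with $V_1$ and $V_0$ gives the constant fields $(v,0)$, where $v$ is a column of $D$ or of $B-\frac12CD$. Further brackets multiply $v$ by $C$ or by $A-\frac12C^2$. By (A4), the resulting vectors span $\mathbb R^n$. Hörmander's theorem [18, Section 2.3] therefore shows that $z(t)$ has a density for each $t>0$ and each starting point.

Fix $(n+m)(n+m+1)/2$ distinct times in $(0,\varepsilon/2)$. By the Markov property, the values of $z$ at these times have a joint density. Hence, almost surely, a quadratic form is determined by its values at these points.

The derivative of the quadratic variation of $x$ is $Gzz^{\mathrm T}G^{\mathrm T}$, so this quadratic map of $z$ is determined. If $\tilde G$ gives the same map, then $\mathbb R^{n+m}$ is the union of $\ker(\tilde G-G)$ and $\ker(\tilde G+G)$. Thus $\tilde G=\pm G$, and the sign convention fixes $G$.

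Next,

$$
\int_0^tGz\wedge dx=\int_0^tGz\wedge Fz\,ds,
$$

so the quadratic map $z\mapsto Gz\wedge Fz$ is determined. If $F+\Delta$ gives the same map, then $\Delta z=\chi(z)Gz$ for a scalar $\chi(z)$ whenever $Gz\ne0$.

Suppose $\operatorname{rank}G\ge2$. If $Gz$ and $G\tilde z$ are independent, linearity gives $\chi(z)=\chi(z+\tilde z)=\chi(\tilde z)$. Any other pair outside $\ker G$ can be compared through a third point. So $\chi$ is constant and $\Delta\in\mathbb RG$, which determines $F^\circ$. In this case the agent uses zero input on $[\varepsilon/2,\varepsilon]$.

Suppose $\operatorname{rank}G=1$. Since $D\ne0$,

$$
\ker G=\{(x,-D^+Cx+v):x\in\mathbb R^n,\ v\in\ker D\}.
$$

Divide $[\varepsilon/2,\varepsilon]$ into $2(n+m)$ equal intervals. On the odd ones, use a fresh Brownian input. On the even ones, use $u=-D^+Cx+v$ with a fresh standard Gaussian $v\in\ker D$.

On an even interval the noise vanishes, so $\dot x=Fz$ is observed. The starting values of $z$ on these intervals have a joint density on $(\ker G)^{n+m}$, so they span $\ker G$ almost surely. Any remaining ambiguity $\Delta$ therefore vanishes on $\ker G$ and has range inside that of $G$. Again $\Delta\in\mathbb RG$. ∎

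After calibration, a reporter can recover the increments of $y_i$ from (4):

$$
dy_i=\frac{(Gz_i)^{\mathrm T}(dx_i-F^\circ z_i\,dt)}{|Gz_i|^2}. \tag{10}
$$

A small dither keeps the denominator positive. Let $e_D$ be the first coordinate vector with $De_D\ne0$. The reporter adds either $0$ or $e_D/M$ to its nominal input, and switches between the two whenever $|Gz_i|\le|De_D|/(3M)$. After a switch, $|Gz_i|\ge2|De_D|/(3M)$.

The nominal inputs below are affine feedbacks with finitely many updates on bounded intervals. The state is continuous under any bounded dither, so the switches cannot accumulate. Hence the closed loop is well posed and the integrand in (10) is bounded and càdlàg.

### 3.2 Estimation of the remaining parameter

A report has the form

$$
Y_\nu=\psi\big(\Delta y/\sqrt{\ell_\nu}\big),
$$

where $\Delta y$ is the increment of the reporter's $y_i$ over a window of length $\ell_\nu$. It is posted at the end of the window. We use two schemes, each with an information rate $\lambda$.

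**Scheme I (any $b$).** Let $b_1=\min\{b,\lfloor L\rfloor\}$ and $\tau_\nu=t_1M^{-\nu/(b_1M)}$. For $0\le\nu<b_1M$, reporter $1+(\nu\bmod M)$ uses the window $[\tau_{\nu+M},\tau_\nu]$ and $\psi=\sqrt{\pi/2}\,\operatorname{sign}$. Set

$$
\lambda=\frac{2b_1M}{\pi L}\big(1-e^{-L/b_1}\big).
$$

**Scheme II ($b/L\to\infty$).** Let $k=\lfloor\min\{b/L,L\}^{1/2}\rfloor$ and $J=\lfloor kL\rfloor$. Every reporter uses the $J$ windows between consecutive points $t_1M^{-j/J}$, $0\le j\le J$. The map $\psi$ rounds to the nearest multiple of $1/k$ in $[-k,k]$. For $k\ge7$ a report fits in $k$ bits, and $kJ\le b$. Set $\lambda=M$.

For large $M$, both schemes satisfy $M/(2L)\le\lambda\le M$. The windows of each reporter lie in $[\varepsilon,t_1]$ and do not overlap. Put

$$
t_0=\sqrt L/\lambda,\qquad\sigma_t=(\lambda t)^{-1/2}.
$$

Let $\mu(s)=E\psi(s+Z)$, where $Z$ is standard normal. For $t\in[t_0,t_1]$, let $\hat\theta(t)$ minimize $|f_t|$ over $[-g,g]$, where

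$$
f_t(\vartheta)=\sum_{\nu\text{ posted by time }t}\sqrt{\ell_\nu}\,\big(\mu(\vartheta\sqrt{\ell_\nu})-Y_\nu\big).
$$

**Lemma 3.2.** *Assume (A1) and (A4). The process $\hat\theta$ is independent of the initial states. Uniformly for bounded $\theta$ and $t\in[t_0,t_1]$,*

$$
E(\hat\theta(t)-\theta)^2\le(1+o(1))\sigma_t^2,\qquad \Pr(|\hat\theta(t)-\theta|>s)\le2e^{-\alpha s^2/\sigma_t^2}\quad(s>0).
$$

*Proof.* The normalized increments are independent $N(\theta\sqrt{\ell_\nu},1)$ variables, and they are independent of the initial states.

We have $\mu'(s)=E[Z\psi(s+Z)]$. In both schemes, $\mu'(s)=1+o(1)$ uniformly for $|s|\le g\sqrt{t_1}$. Let $\ell(t)$ be the total length of the windows reported by time $t$. Then $f_t$ has slope $(1+o(1))\ell(t)$ on $[-g,g]$. This interval contains $\theta$ for large $M$, so monotonicity gives

$$
|\hat\theta(t)-\theta|\le(1+o(1))\,|f_t(\theta)|/\ell(t).
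$$

The terms of $f_t(\theta)$ are independent and centered. Their variances are at most $(v+o(1))\ell_\nu$, where $v=\pi/2$ in Scheme I and $v=1$ in Scheme II. Since $|\psi(s)|\le|s|+2$, they are sub-Gaussian with variance proxy $c\ell_\nu$. It remains to show that $\ell(t)\ge(1-o(1))v\lambda t$.

We have $t_1/M=o(t_0)$. In Scheme I, $\ell_\nu=(1-e^{-L/b_1})\tau_\nu$, and a geometric sum gives

$$
\sum_{\nu<b_1M,\ \tau_\nu\le t}\tau_\nu\ge\frac{b_1M}L\Big(te^{-L/(b_1M)}-\frac{t_1}M\Big)=(1-o(1))\frac{b_1Mt}L .
$$

In Scheme II, $\ell(t)\ge M(tM^{-1/J}-t_1/M)=(1-o(1))Mt$. ∎

### 3.3 Gain matrices and mean field state

For $\vartheta\in\mathbb R$, let $\Psi(\vartheta)$ be the triple $(K,K_s,\bar A)$ of the model $(F^\circ+\vartheta G,G)$, provided this model is regular and all three matrices have norm at most $g$. Otherwise let $\Psi(\vartheta)=(0,0,0)$.

**Algorithm 1** (run by every agent).

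1. *Calibration.* On $[0,\varepsilon]$, determine $(F^\circ,G)$ by Lemma 3.1. On $(\varepsilon,t_0)$, use zero nominal input.
2. *Reporting.* On $[\varepsilon,t_1]$, reporters add the dither and post their reports. Use Scheme II if $b/L\to\infty$, and Scheme I otherwise.
3. *Control.* On $[t_0,T)$, set $(\hat K,\hat K_s,\hat A)=\Psi(\hat\theta(\min\{t,t_1\}))$ and use the nominal input
$$
u_i=-\hat Kx_i-\hat K_s\hat x,\qquad\dot{\hat x}=\hat A\hat x,\qquad\hat x(t_0)=\bar x_0 .
$$
4. *Termination.* From time $T$ on, use $u_i=-K_0x_i$.

**Theorem 3.1.** *Assume (A1). Let $\Theta$ be a regular segment satisfying (A4), and let $K_0$ stabilize every model in $\Theta$. Uniformly in $\theta\in\Theta$ and $N\ge M$, Algorithm 1 has the following properties.*

1. *If $b/L\to0$ or $b/L\to\infty$, then $\mathcal L\le(\kappa(\theta)+o(1))\rho$.*
2. *For every $b\ge1$, $\mathcal L\le(\frac52\kappa(\theta)+o(1))\rho$.*
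3. *If $b=\infty$, the last step can be modified so that the first bound holds without a known stabilizer.*

*Proof.* We show that

$$
\mathcal L\le(\kappa(\theta)+o(1))L/\lambda. \tag{11}
$$

This gives the first two claims. Indeed, $L/\lambda=(1+o(1))\rho$ in the two limiting regimes. In general, Scheme I satisfies $L/\lambda\le(\frac{\pi}{2(1-e^{-1})}+o(1))\rho$, and this constant is less than $5/2$.

*Step 1: the gains.* Choose $\delta>0$ so that the closed $\delta$-neighborhood of $\Theta$ is regular. Decrease $\delta$ so that the gain $K$ of model $\vartheta$ stabilizes model $\theta\in\Theta$, at a uniform exponential rate, whenever $|\vartheta-\theta|\le\delta$.

For large $M$, the truncation in $\Psi$ is inactive on this neighborhood. Taylor's formula for $|\vartheta-\theta|\le\delta$ and the truncation for $|\vartheta-\theta|>\delta$ give

$$
\|\Psi(\vartheta)-\Psi(\theta)-\Psi'(\theta)(\vartheta-\theta)\|\le cg|\vartheta-\theta|^2\qquad(\vartheta\in\mathbb R).
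$$

On $[t_0,t_1]$ we have $g\sigma_t\le L^{-1/8}$. Lemma 3.2 therefore yields, in fourth mean,

$$
\Psi(\hat\theta(t))-\Psi(\theta)=\Psi'(\theta)(\hat\theta(t)-\theta)+o(\sigma_t)=O(\sigma_t). \tag{12}
$$

*Step 2: the interval $[0,t_1]$.* On $[t_0,t_1]$ we have $|\hat x-\bar x_0|\le cgt_1=o(1)$. Subtracting the equations for $\hat x$ and $\bar x$ and using (12), we obtain

$$
\big(E|\hat x(t)-\bar x(t)|^4\big)^{1/4}\le c\Big(t_0+\int_{t_0}^t\sigma_s\,ds\Big)=o(\sigma_t). \tag{13}
$$

Write $\xi=(\xi_1,\dots,\xi_N)$. All gains are $O(g)$ and $g^2t_1\to0$. The usual moment estimate for linear equations gives

$$
E\big[|x_i(t)-\xi_i|^4\mid\xi\big]^{1/4}\le cg\sqrt{t_1}\,(1+|\xi_i|),\qquad t\le t_1. \tag{14}
$$

On $[t_0,t_1]$, apart from a dither of size $1/M=o(\sigma_t)$,

$$
h_i=-(\hat K-K)x_i-(\hat K_s-K_s)\hat x-K_s(\hat x-\bar x). \tag{15}
$$

By (12)–(14) and the conditional Hölder inequality, $h_i=-(\hat\theta-\theta)a_i+o(\sigma_t)$ in mean square. Since $\hat\theta$ and $a_i$ are independent,

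$$
E\|h_i(t)\|_\Upsilon^2\le\frac{\kappa(\theta)+o(1)}{\lambda t}.
$$

Moreover, $\mathcal H(0,t_0)\le ct_0=o(L/\lambda)$ and $\log(t_1/t_0)\le L$. Hence

$$
\mathcal H(0,t_1)\le(\kappa(\theta)+o(1))L/\lambda. \tag{16}
$$

*Step 3: the interval $[t_1,\infty)$.* Condition on the history at time $t_1$, and put $\eta=|\hat\theta(t_1)-\theta|$. The gains are constant on $[t_1,T)$.

If $\eta\le\delta$, then on this interval $\hat x$ and the conditional second moment of $x_i$ decay exponentially. Also,

$$
|\hat x(t)-\bar x(t)|\le ce^{-\alpha t}\big(\eta+|\hat x(t_1)-\bar x(t_1)|\big).
$$

We use (15) before time $T$ and the stabilizer $K_0$ afterwards. The conditional expectation of $\int_{t_1}^\infty\|h_i\|_\Upsilon^2dt$ is then at most

$$
c\big(\eta^2+|\hat x(t_1)-\bar x(t_1)|^2+e^{-\alpha T}\big)\big(1+|x_i(t_1)|^2\big).
$$

By Lemma 3.2, (13) and (14), the mean of this bound is $O(\sigma_{t_1}^2)=O(\sqrt L/\lambda)$.

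If $\eta>\delta$, the same conditional expectation is at most $e^{cg^2T}(1+|x_i(t_1)|^2)$. This event is independent of $\xi$ and has probability at most $2e^{-\alpha\lambda t_1}$. Since $g^2T=L^{9/4}$ and $\lambda t_1\ge M/(2L^{3/2})$, the conditional Cauchy–Schwarz inequality and (14) show that its contribution is $o(1/M)$.

Thus $\mathcal H(t_1,\infty)=o(L/\lambda)$, and the control is admissible. Combining this with (16), with (7) at $\tau=t_1$, and with (6) proves (11).

*Step 4: removing $K_0$ when $b=\infty$.* On $[jT,(j+1)T)$, $j\ge1$, use $u_i=-\hat Kx_i$, where $\hat K$ is the first component of $\Psi(\hat\theta_j)$. Reporters use a dither of size $M^{-j}$ there. Take $\hat\theta_1=\hat\theta(t_1)$. For $j\ge2$, let $\hat\theta_j$ be the reporters' average of $(y_i(jT)-y_i(T))/((j-1)T)$.

Then $\Pr(|\hat\theta_j-\theta|>\delta)\le2e^{-\alpha jMt_1}$. Given $\xi$, the fourth moment of $x_i$ up to time $(j+1)T$ is at most $e^{cg^2jT}(1+|\xi_i|)^4$. Splitting into two events as in Step 3 gives $E|x_i(T)|^2=O(M^{-2})$ and

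$$
E|x_i(t)|^2\le ce^{-\alpha(t-jT)}E|x_i(jT)|^2+cM^{-2j},\qquad jT\le t\le(j+1)T.
$$

Summing over $j$ gives $\mathcal H(T,\infty)=O(g^2T/M^2)$. So (11) still holds. ∎

**Remark 3.1.** The algorithm uses neither $\Theta$ nor the line, so the same strategy serves every model covered by the theorem. No agent observes $x_{(N)}$. The number of bits does not depend on $n$ or $m$.

## 4 Lower Bounds

Fix a line and a strategy. Let $\Pr_\theta$ be the law under which the $y_i$ are independent Brownian motions with drift $\theta$. On $[0,t]$, its density with respect to $\Pr_0$ is

$$
Z_\theta(t)=\exp\Big(\theta\sum_{j=1}^Ny_j(t)-\frac{N\theta^2t}2\Big),\qquad\partial_\theta\log Z_\theta(t)=\sum_{j=1}^Nw_j(t).
$$

Equation (4) does not contain $\theta$. By equivalence of these laws and pathwise uniqueness, the states, inputs and bits are the same functions of $\xi$, the seeds and $y$ for every $\theta$ considered.

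Let $\mathcal G^i_t$ be generated by $\xi$, all seeds, the path of $y_i$ on $[0,t]$, and the bits posted by time $t$. If $b=\infty$, replace the bits by the reporters' paths $y_j$ on $[0,t]$. Then $z_i(t)$ is $\mathcal G^i_t$-measurable. Define

$$
\zeta_i(t)=E_\theta\Big[\sum_jw_j(t)\Bigm|\mathcal G^i_t\Big].
$$

The next lemma limits how $b$ bits can spread information over time.

**Lemma 4.1.** *Let $0<s_0<s_1$ and $\Lambda=\log(s_1/s_0)$. Every $(M,b)$-strategy satisfies*

$$
\int_{s_0}^{s_1}E_\theta[\zeta_i(t)^2\mid\xi]\,\frac{dt}{t^2}\le\mathcal I:=\Lambda+M\min\Big\{\Lambda,\frac{2b}\pi\Big\}.
$$

*Proof.* Condition throughout on $\xi$ and the seeds. The field $\mathcal G^i_t$ involves at most $M+1$ Brownian motions, so $E\zeta_i(t)^2\le(M+1)t$. This gives the bound $\Lambda+M\Lambda$.

Now let $b<\infty$ and $\gamma=2/\pi$. The event that the posted bits form a given string is an intersection of events, one for each reporter's path. So the paths remain independent given $\mathcal G^i_t$. It follows that the variables $m_j(t)=E[w_j(t)\mid\mathcal G^i_t]$ satisfy $E[m_jm_l]=E[w_jw_l]=0$ for $j\ne l$.

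Agent $i$ contributes $\Lambda$ to the integral, and every other nonreporter contributes zero. It suffices to show that each reporter $j\ne i$ contributes at most $\gamma b$.

We first recall the one-bit bound. Let $Z$ be standard normal, with distribution function $\Phi$. For any bit $Y$,

$$
E\big(E[Z\mid Y]\big)^2\le\gamma. \tag{17}
$$

For a given $\Pr(Y=1)$, the left side is largest when $Y$ indicates a half-line, with endpoint $s$ say. It then equals $e^{-s^2}/(2\pi\Phi(s)(1-\Phi(s)))$. The square $[-|s|,|s|]^2$ lies in the disk of radius $\sqrt2|s|$, so

$$
4\Phi(s)(1-\Phi(s))=1-\Pr(|Z|\le|s|)^2\ge e^{-s^2}.
$$

This proves (17).

Let reporter $j$ have slots $\tau_1\le\dots\le\tau_b$, adding constant bits if necessary. Set $\tau_0=0$ and $\tau_{b+1}=\infty$. Before $\tau_1$ we have $m_j=0$.

For $t\in[\tau_k,\tau_{k+1})$, enlarge $\mathcal G^i_t$ to the field generated by all other agents' noise paths, the path of $w_j$ on $[0,\tau_{k-1}]$, and the $k$-th bit of reporter $j$. Given the first two of these, the increment $w_j(\tau_k)-w_j(\tau_{k-1})$ is a centered Gaussian about which one bit is revealed. Later increments are independent of the enlarged field. Jensen's inequality and (17) give

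$$
Em_j(t)^2\le\tau_{k-1}+\gamma(\tau_k-\tau_{k-1}).
$$

Put $q_k=\tau_{k-1}/\tau_k\in[0,1]$, so that $q_1=q_{b+1}=0$. Then

$$
\int_0^\infty Em_j(t)^2\frac{dt}{t^2}\le\sum_{k=1}^b\big(\gamma+(1-\gamma)q_k\big)(1-q_{k+1})\le\gamma b+(1-2\gamma)\sum_{k=2}^bq_k .
$$

The last term is nonpositive because $\gamma>1/2$. ∎

**Theorem 4.1.** *Assume (A1). Let $p$ be a $C^1$ probability density on $\mathbb R$, supported in a regular segment, with $\int(p')^2/p<\infty$. Put $\bar\kappa=\int\kappa p$. As $M\to\infty$, uniformly in $N\ge M$, $1\le b\le\infty$ and all $(M,b)$-strategies,*

$$
\int\mathcal L(\theta)p(\theta)\,d\theta\ge(\bar\kappa-o(1))\rho .
$$

*Proof.* Assume $\bar\kappa>0$, since otherwise there is nothing to prove. Take $s_0=L/M$ and $s_1=1/L$, so that $\Lambda=(1-o(1))L$.

Let $\mathbb E$ denote the average over $\theta\sim p$, over $\Pr_\theta$, and over a uniformly chosen agent $i$. Let $\bar{\mathcal E}$ and $\bar{\mathcal H}$ be the $p$-averages of $\mathcal E$ and $\mathcal H(0,s_1)$.

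We may assume that the average loss is finite. Since $\rho=o(1/L)$, by (6) we may also assume that $\bar{\mathcal E}\le1/L$. Minkowski's inequality and (8) give

$$
\sqrt{\bar{\mathcal H}}\le(1+c\sqrt{s_1})\sqrt{\bar{\mathcal E}}+c\sqrt{s_1/N}. \tag{18}
$$

In particular, $\bar{\mathcal H}\to0$.

Fix $t$, the initial states, the seeds and the paths $y$. Then $h_i(t)$ depends on $\theta$ only through $K$ and $K_s\bar x(t)$, and

$$
h_i'(t)=a_i+K'(x_i(t)-\xi_i)+O(t).
$$

The function $\theta\mapsto pZ_\theta\,h_i^{\mathrm T}\Upsilon a_i$ is $C^1$ with compact support, so its derivative has integral zero. Taking expectations under $\Pr_0$ gives, for almost every $t$,

$$
\mathbb E\big[(h_i')^{\mathrm T}\Upsilon a_i\big]=-\mathbb E\Big[h_i^{\mathrm T}\Upsilon a_i\Big(\sum_jw_j(t)+\frac{p'}p\Big)\Big]-\mathbb E\big[h_i^{\mathrm T}(\Upsilon a_i)'\big].
$$

Fubini's theorem applies because each term is a product of two square integrable factors. Here we use $|a_i|+|a_i'|\le c(1+|\xi_i|)$ and the independence of $\xi$ and $w$.

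For fixed $\theta$, the variable $h_i^{\mathrm T}\Upsilon a_i$ is $\mathcal G^i_t$-measurable. We may therefore replace $\sum_jw_j(t)$ by $\zeta_i(t)$. Estimating the left side with (9), we obtain for almost every $t\le s_1$

$$
\bar\kappa-c\sqrt{s_1+\bar{\mathcal H}}\le\mathbb E\big[\|h_i\|_\Upsilon\|a_i\|_\Upsilon|\zeta_i|\big]+c\big(\mathbb E\|h_i\|_\Upsilon^2\big)^{1/2}.
$$

Integrate against $dt/t$ over $[s_0,s_1]$, and apply the Cauchy–Schwarz inequality jointly in time and probability. Since $a_i$ is a function of $(\theta,\xi)$, Lemma 4.1 yields

$$
(\bar\kappa-o(1))\Lambda\le\sqrt{\bar{\mathcal H}}\,\Big(\sqrt{\bar\kappa\,\mathcal I}+cs_0^{-1/2}\Big).
$$

Now $1/s_0=M/L=o(\mathcal I)$ and $\Lambda^2/\mathcal I=(1+o(1))\rho$. Hence $\bar{\mathcal H}\ge(\bar\kappa-o(1))\rho$. Since $1/N=o(\rho)$, inequalities (18) and (6) complete the proof. ∎

**Theorem 4.2.** *Under the assumptions of Theorem 3.1, let $N\ge M\to\infty$ with $b/\log M\to0$ or $b/\log M\to\infty$. Then*

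$$
\inf_{(M,b)\text{-strategies}}\ \sup_{\theta\in\Theta}\mathcal L(\theta)=\Big(\max_\Theta\kappa+o(1)\Big)\frac{\log M}M\max\Big\{1,\frac{\pi\log M}{2b}\Big\}.
$$

*For arbitrary $b\ge1$, the same expression is a lower bound, and $5/2$ times it is an upper bound.*

*Proof.* The upper bounds are Theorem 3.1. For the lower bound, apply Theorem 4.1 to densities supported in $\Theta$ near a maximizer of the continuous function $\kappa$. ∎

**Remark 4.1.** Shrinking $\Theta$ to a point gives the local minimax constant $\kappa(\theta)$ of the abstract. The infimum includes strategies tailored to $\Theta$. In the two limiting regimes, knowing the line and the segment in advance therefore does not improve the leading term of Algorithm 1.

For bounded $M$, two models already form an obstruction.

**Theorem 4.3.** *Assume (A1), and fix $M\ge0$. Consider two regular models on one line whose initial inputs $u_1^o(0)$ differ with positive probability. No sequence of $(M,b)$-strategies, even with $b=\infty$, has $\mathcal L\to0$ in both models as $N\to\infty$.*

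*Proof.* Let the parameters be $\theta$ and $\tilde\theta$, with initial inputs $v_i$ and $\tilde v_i$. Suppose that $\mathcal L\to0$ in both models. By (6), (8) and (9), for each fixed $\tau\le1$,

$$
\limsup_{N\to\infty}\frac1N\sum_i\int_0^\tau\big(E_\theta|u_i-v_i|^2+E_{\tilde\theta}|u_i-\tilde v_i|^2\big)\,dt\le c\tau^2 .
$$

Given $\xi$ and the seeds, $u_i$ is the same function of at most $M+1$ paths $y_j$ in both models. By Pinsker's inequality, the two laws of these paths on $[0,\tau]$ have total variation distance at most $\frac12|\theta-\tilde\theta|\sqrt{(M+1)\tau}$. For small $\tau$, they therefore have a common part of mass at least $1/2$.

Since $|u-v_i|^2+|u-\tilde v_i|^2\ge\frac12|v_i-\tilde v_i|^2$ for every $u$, the left side of the display is at least $\frac\tau4E|v_1-\tilde v_1|^2$. This is a contradiction for small $\tau$. ∎

## 5 Example

Take $n=m=1$, $A=C=0$, $D=Q=R=1$, $B=\theta>0$ and $\Gamma\ne1$. Then $dx_i=u_i(\theta\,dt+dw_i)$, and (A2)–(A4) hold. Equations (2) and (3) give

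$$
\theta=\frac K{1-K^2},\qquad\Upsilon=K^{-2},\qquad K+K_s=|1-\Gamma|K,\qquad0<K<1 .
$$

Hence $K'=(1-K^2)^2/(1+K^2)$, and

$$
\kappa=\frac{(1-K^2)^4}{K^2(1+K^2)^2}\Big(\operatorname{Var}\xi_1+(1-\Gamma)^2\bar x_0^2\Big).
$$

At $\theta=2/3$ we have $K=1/2$, and the prefactor is $0.81$. The gain $K_0=1/2$ stabilizes every $\theta>1/4$. If $\operatorname{Var}\xi_1=1$ and $\bar x_0=0$, the local minimax losses of the whole population at $\theta=2/3$ are as follows.

| Communication | Total loss $N\mathcal L$ |
|---|---|
| Full sharing, or $b\gg\log N$ bits per agent | $\sim0.81\log N$ |
| $b\ll\log N$ bits per agent | $\sim0.405\,\pi\,(\log N)^2/b$ |
| A bounded number of reporters | not $o(N)$ |

The two-dimensional example of [3] also satisfies (A4), since there $D\ne0$ and $(A,B)$ is controllable.

## 6 Conclusion

Under (A1)–(A4) and with a known stabilizer, a population can reach the social optimum asymptotically in one run without knowing its dynamics. Only one scalar has to be learned collectively. The local minimax loss is the sensitivity $\kappa$ of the optimal initial input to that scalar, multiplied by a function of the communication budget alone.

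The constant remains open when $b$ is comparable to $\log M$. The upper bound relies on exact continuous observation, one Brownian motion per agent and $D\ne0$. The lower bound for finite $b$ assumes preassigned message times. Sampled observations, several noise channels and event-triggered messages are not covered.

## Appendix A. Proof of Lemma 2.1

Let $\mathcal Z=N^{-1}\sum_iE\int_0^\infty|z_i|^2dt$, which is finite by admissibility. Since $K$ is a mean square stabilizer, a quadratic Lyapunov function gives

$$
\mathcal Z\le c\Big(1+\frac1N\sum_iE\int_0^\infty|u_i+Kx_i|^2dt\Big). \tag{A.1}
$$

Put $e=x_{(N)}-\bar x$ and $dW=N^{-1}\sum_iGz_i\,dw_i$. Then $r_i-h_i=K_se$ and $E|e(0)|^2\le c/N$. The expected total quadratic variation of $W$ is at most $c\mathcal Z/N$. The error satisfies

$$
de=(\bar Ae+Br_{(N)})\,dt+dW=\big((A-BK)e+Bh_{(N)}\big)\,dt+dW. \tag{A.2}
$$

As $\bar A$ is Hurwitz, the first form gives

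$$
\sup_tE|e(t)|^2+E\int_0^\infty|e|^2dt\le c\big(\mathcal E+(1+\mathcal Z)/N\big).
$$

Insert $u_i+Kx_i=r_i-K_s(\bar x+e)$ into (A.1). For large $N$, this gives $\mathcal Z\le c(1+\mathcal E)$. Therefore $\sup_tE|e(t)|^2\le c(\mathcal E+1/N)$, and (8) follows from the triangle inequality.

In the second form of (A.2), split $h_{(N)}$ at time $\tau$. Apply Young's convolution inequality with the $L^1$ norm of the first part and the $L^2$ norm of the second. This yields

$$
E\int_0^\infty|e|^2dt\le c\big(\tau\mathcal H(0,\tau)+\mathcal H(\tau,\infty)+(1+\mathcal Z)/N\big).
$$

By (A.1), $\mathcal Z\le c(1+\mathcal H(0,\infty))$. This proves (7). Inequality (9) follows by substituting $u_i=h_i-Kx_i-K_s\bar x$ into (1) and applying Gronwall's inequality.

Finally, let $V=\sum_ix_i^{\mathrm T}Px_i+Nx_{(N)}^{\mathrm T}Sx_{(N)}$. We have

$$
\sum_i\|x_i-\Gamma x_{(N)}\|_Q^2=\sum_i\|x_i\|_Q^2-Nx_{(N)}^{\mathrm T}Q_\Gamma x_{(N)} .
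$$

Apply Itô's formula to $V$, use (2) and (3), and let time tend to infinity along a sequence on which $\sum_iE|x_i|^2\to0$. We obtain

$$
J_{\rm soc}(u)=EV(0)+N\mathcal E+\frac1N\sum_iE\int_0^\infty(Gz_i)^{\mathrm T}S(Gz_i)\,dt .
$$

The last term has absolute value at most $c(1+\mathcal E)$. Hence, for large $N$, every admissible control costs at least $EV(0)-c$. The control $u^o$ has $h_i=0$, so by (7) it costs at most $EV(0)+c$. Thus $\inf J_{\rm soc}=EV(0)+O(1)$, and (6) follows. ∎

## References

[1] M. Huang, P. E. Caines, R. P. Malhamé. Social optima in mean field LQG control: centralized and decentralized strategies. *IEEE Trans. Automat. Control* 57, 2012.

[2] B.-C. Wang, H. Zhang. Indefinite linear quadratic mean field social control problems with multiplicative noise. *IEEE Trans. Automat. Control* 66, 2021.

[3] Z. Xu, B.-C. Wang, T. Shen. Mean field LQG social optimization: a reinforcement learning approach. arXiv:2410.15119.

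[4] L. Guo, B.-C. Wang, G. Wang. Decentralized strategies for finite population LQG social control: a reinforcement learning approach. arXiv:2608.30244.

[5] X. Cao, B.-C. Wang, Y. Cao. Stabilizer design for policy iteration in stochastic linear quadratic control: a spectrum-assignment approach. arXiv:2608.05953.

[6] Y. Cao, X. Li, B.-C. Wang. Inverse reinforcement learning for indefinite mean-field social optimization with multiplicative noise. arXiv:2608.07252.

[7] A. C. Kizilkale, P. E. Caines. Mean field stochastic adaptive control. *IEEE Trans. Automat. Control* 58, 2013.

[8] M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar, Y. Ouyang. Thompson sampling for linear quadratic mean-field teams. arXiv:2011.04686.

[9] M. Basei, X. Guo, A. Hu, Y. Zhang. Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. arXiv:2006.15316.

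[10] Y. Huang, Y. Jia, X. Y. Zhou. Sublinear regret for a class of continuous-time linear-quadratic reinforcement learning problems. arXiv:2407.17226.

[11] T. L. Lai. Asymptotically efficient adaptive control in stochastic regression models. *Adv. Appl. Math.* 7, 1986.

[12] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[13] I. Ziemann, H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

[14] A. Kipnis, J. C. Duchi. Mean estimation from one-bit measurements. *IEEE Trans. Inform. Theory* 68, 2022.

[15] L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21, 2020.

[16] R. C. Merton. On estimating the expected return on the market: an exploratory investigation. *J. Financial Economics* 8, 1980.

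[17] R. L. Karandikar. On pathwise stochastic integration. *Stochastic Process. Appl.* 57, 1995.

[18] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
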